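\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Low-Rank plus Sparse Decomposition with a Forced Rank:\\ An Entrywise Mirsky Theorem for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A covariance matrix can be split into a low-rank and a sparse part by forcing a rank $k$ and minimizing a robust entrywise loss. In applications $k$ is far below the number of factors in the data, so recovery guarantees do not apply. We solve this problem asymptotically for Gaussian loadings and independent symmetric corruptions. The $k$ leading principal components of the uncorrupted $n$-by-$n$ matrix are optimal simultaneously for all even convex Lipschitz losses. This holds for every spectrum, for up to $n$ factors, and for $k=o(n/\log n)$, a range that is sharp up to the logarithm. For fixed $k$ and a spectral gap, every near-minimizer converges to the $k$ dominant factors, however many factors are left out. The proof rests on a new sharp waist inequality for anisotropic Gaussian measures.
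\end{abstract}

\section{Introduction}

We determine what a low-rank plus sparse decomposition computes when its rank is chosen by the user and is smaller than the rank of the data. Baes, Herrera, Neufeld and Ruyssen \cite{BHNR} decompose a covariance matrix $\Sigma$ by solving
\begin{equation}\label{eq:problem}
\min_{M\in\R^{n\times k}}\ \sum_{i,j=1}^n\mu\big([\Sigma-MM^T]_{i,j}\big),
\end{equation}
where $\mu$ is a smoothed absolute value and $M$ is the output of a neural network. They bound the rate at which a gradient method approaches stationarity, and leave the accuracy of the resulting matrix to experiments.

Their reason for preferring \eqref{eq:problem} comes from finance: an investor wants to decide how many economic factors to keep. For their S\&P500 matrix they force $k=3$, although $70$ eigenvalues are needed to cover $90\%$ of the trace. The matrix $MM^T$ is then read as the dominant factors of the market. This reading needs a justification. The omitted factors form a dense matrix with dependent entries, and a robust loss might prefer to fit a part of $\Sigma$ well and give up the rest. The theorem of Eckart--Young and Mirsky \cite{EY,Mirsky} identifies the best approximation of rank $k$ in every unitarily invariant norm, but it does not cover entrywise losses other than the square.

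Existing guarantees assume that the fit can contain the whole low-rank signal. This is so for Principal Component Pursuit \cite{CLMW,CSPW}, for Huber and quantile estimators \cite{dOrsi,CDG}, and for the recent analysis of the factorized $\ell_1$ objective by Gong, Lai and Ma \cite{GLM}. For arbitrary matrices, $\ell_1$ low-rank approximation is NP-hard \cite{GV}. It can be approximated within a factor $\mathrm{poly}(k,\log n)$ in polynomial time \cite{SWZ17}, and within $1+\eta$ in time $n^{\mathrm{poly}(k/\eta)}$ \cite{Ban}. Exact $L^1$ solutions are known for totally positive kernels \cite{MP}. The closest average-case result is due to Song, Woodruff and Zhong \cite{SWZ19}. They obtain a factor $1+\eta$, with an enlarged output rank, when the input is a matrix of rank $k=n^{o(1)}$ plus independent noise. There too, no factor is omitted.

We show that Mirsky's theorem has an entrywise counterpart when the loadings are Gaussian. Up to a vanishing error, the entries of the residual left by the $k$ leading principal components are weakly majorized by those of the residual left by any other matrix of rank $k$. One matrix therefore solves \eqref{eq:problem} for all convex Lipschitz losses at once. Nothing is assumed about the spectrum, and $k$ may be almost linear in $n$.

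In Section~\ref{sec:main}, we state this result (Theorem~\ref{thm:opt} and Corollary~\ref{cor:all}), the convergence of near-minimizers to the dominant factors (Theorem~\ref{thm:cons}), and the Gaussian inequality behind both (Theorem~\ref{thm:waist}). In Section~\ref{sec:examples}, we apply them to the simulation model of \cite{BHNR} and show that the main assumptions cannot be dropped. The proofs are in Section~\ref{sec:proof}.

\section{Optimization with a forced rank and its solution}\label{sec:main}

We write $|\cdot|$ for the Euclidean norm, $\|B\|_1:=\sum_{i,j}|B_{i,j}|$, and $\mathcal R_k$ for the set of real $n$-by-$n$ matrices of rank at most $k$. For a vector $a$, we obtain $a_{\le k}$ and $a_{>k}$ by setting the other coordinates to zero. We identify $\R^j$ with the span of the first $j$ basis vectors $e_1,\dots,e_j$. Throughout, $Z$ is a standard normal variable independent of everything else, and $\Phi$ is its distribution function.

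Let $n\ge2$ and $1\le k\le r\le n$. Let $\lambda_1\ge\dots\ge\lambda_r\ge0$, with $\lambda_l:=0$ for $l>r$, and let $\Lambda:=\diag(\lambda)$. We observe
\[
\Sigma=L_0+S_0,\qquad L_0:=X\Lambda X^T,
\]
where $X\in\R^{n\times r}$ has independent standard normal entries and rows $x_1,\dots,x_n$. The matrix $S_0$ is symmetric. Its entries above the diagonal are independent of $X$ and are independent copies of an integrable variable $\xi$ with a symmetric law. It is sparse when $\Pb(\xi=0)$ is close to one. Its diagonal is arbitrary for now.

There are two natural versions of the dominant part of $L_0$. One is $L^{(k)}:=X\diag(\lambda_{\le k})X^T$, the contribution of the $k$ strongest factors. The other is $[L_0]_k$, the spectral decomposition of $L_0$ truncated after $k$ terms.

Let $\mu$ be even and convex, with
\begin{equation}\label{eq:mu}
\mu(0)=0,\qquad |t|-\varepsilon\le\mu(t)\le|t|
\end{equation}
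for some $\varepsilon\ge0$. Such a function is nonnegative and $1$-Lipschitz. The absolute value qualifies, and so do both smoothings of \cite{BHNR} after subtracting a constant. The objective and its off-diagonal version are
\[
\varphi(B):=\frac1{n^2}\sum_{i,j}\mu(\Sigma_{i,j}-B_{i,j}),\qquad
\varphi^\circ(B):=\avg_{i\ne j}\mu(\Sigma_{i,j}-B_{i,j}),
\]
where $\avg$ denotes the arithmetic mean.

\begin{thm}\label{thm:opt}
There is a universal constant $C$ such that, for $\hat L\in\{L^{(k)},[L_0]_k\}$ and every $T\ge0$,
\[
\E\Big[\varphi^\circ(\hat L)-\inf_{B\in\mathcal R_k}\varphi^\circ(B)\Big]
\le C\,(|\lambda|+\varepsilon+T)\Big(\frac{k\log(2k)}{n}\Big)^{1/8}+2\,\E(|\xi|-T)_+ .
\]
\end{thm}

Here $|\lambda|$ is the standard deviation of one off-diagonal entry of $L_0$. For the next statement, let $\|R\|_{(p)}$ be the sum of the $p$ largest absolute values of the off-diagonal entries of $R$.

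\begin{cor}\label{cor:all}
Fix the law of $\xi$. Let $n\to\infty$, with $k$, $r$ and $\lambda$ depending on $n$ so that $|\lambda|\le1$ and $k\log(2k)=o(n)$. Then, for both choices of $\hat L$,
\[
\sup_\mu\sup_{B\in\mathcal R_k}\big(\varphi^\circ(\hat L)-\varphi^\circ(B)\big)\to0,
\qquad
\max_p\sup_{B\in\mathcal R_k}\frac{\|\Sigma-\hat L\|_{(p)}-\|\Sigma-B\|_{(p)}}{n^2}\to0
\]
in probability, where $\mu$ ranges over all even convex $1$-Lipschitz functions.
\end{cor}

We next locate the minimizers. Let $\mathcal A_k$ be the set of best approximations of $\Lambda$ of rank at most $k$ in the Frobenius norm.

\begin{thm}\label{thm:cons}
Fix $k$, $\mu$ and the law of $\xi$, and let $n\to\infty$. Assume that $\max_i|[S_0]_{i,i}|=o_{\Pb}(n^2)$. Let $B\in\mathcal R_k$ be any random matrix with
\begin{equation}\label{eq:near}
\varphi(B)\le\varphi(L^{(k)})+o_{\Pb}(1).
\end{equation}
\begin{enumerate}
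\item[(a)] Let $r\le n$ and $\lambda$ depend on $n$, with $\sup_n|\lambda|<\infty$ and $\inf_n(\lambda_k-\lambda_{k+1})>0$. Then $n^{-2}\|B-L^{(k)}\|_1\to0$ in probability.
\item[(b)] Let $r$ and $\lambda$ be fixed, with no gap assumed. If $\Pb(\xi=0)>0$ and $\mu(t)>0$ for $t\ne0$, then $\min_{A\in\mathcal A_k}n^{-2}\|B-XAX^T\|_1\to0$ in probability.
\end{enumerate}
\end{thm}

The difficulty in both theorems is that the factors of $B$ may be nonlinear functions of the loadings. The following inequality shows that this freedom does not help.

\begin{thm}\label{thm:waist}
Let $1\le k<r$, $\lambda_r>0$, $a\sim N(0,\Lambda^2)$ and $t>0$. Let $K\subset\R^r$ be closed and convex with $K=-K$. If some continuous odd map $G:\R^r\to\R^k$ has no zero on $\{z\in K:|z|=t\}$, then
\[
\Pb(a\in K)\le\Pb(|a_{>k}|\le t).
\]
\end{thm}

The bound is sharp: take $G(z)=z_{\le k}$ and $K=\{|z_{>k}|\le t'\}$ with $t'\uparrow t$.

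\begin{rem}[The neural network parametrization]
The bias of the last layer lets the network of \cite{BHNR} output any $M$, and $L^{(k)}$ has the form $MM^T$. Hence \eqref{eq:near} holds for all network parameters whose loss is within $o_{\Pb}(1)$ of the infimum, whatever the architecture. We do not claim that a gradient method reaches this level from an arbitrary starting point.
\end{rem}

\begin{rem}[Size of the error]
The error in Theorem~\ref{thm:opt} is additive, and the exponent $1/8$ is not optimized. If $S_0=0$ and $|\lambda_{>k}|/|\lambda|$ is bounded below, it is negligible compared with the optimal $\ell_1$ loss. The truncated spectral decomposition is then a $(1+o_{\Pb}(1))$-approximation for $k=o(n/\log n)$, with no increase of the rank.
\end{rem}

\begin{rem}[Relation to waist inequalities]
Gromov's waist theorem \cite{Gromov,Memarian} bounds from below the measure of the neighborhoods of a fiber of a continuous map. Akopyan and Karasev \cite{AK} give a version for odd maps on the sphere, and one for anisotropic Gaussian measures in which the $k$ largest variances appear. Theorem~\ref{thm:waist} is a dual statement. It concerns convex sets that avoid the fiber at a given radius, and the $r-k$ smallest variances appear. When $\Lambda=I$ and $K$ is a multiple of the polar of the spherical fiber, it follows from \cite[Theorem~4.1]{AK}.
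\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Application to the simulated data}

In the simulations of \cite{BHNR}, $\Lambda$ is the identity of size $k_0$ (padded with zeros if $k>k_0$). A fixed proportion of the pairs $i<j$, chosen at random, receive a uniform value in $[-1,1]$, and the diagonal entries of $S_0$ are at most $n$. Choosing the pairs independently instead changes $O_{\Pb}(n)$ entries under a suitable coupling. This changes $\varphi$ by $O_{\Pb}(1/n)$ uniformly, so Theorem~\ref{thm:cons}(b) applies for every proportion below one.

If $k\ge k_0$, all near-minimizers converge to $L_0$. If $k<k_0$, they approach the matrices $XPX^T$ with $P$ an orthogonal projection of rank $k$. The entries of the residual then have the limiting law of $\xi+\chi_{k_0-k}Z$, where $\chi_d$ is an independent chi variable with $d$ degrees of freedom. For $k_0=10$ and $k=5$, this law has density at most $2/(3\pi)$, so fewer than $0.5\%$ of the entries fall below the threshold $0.01$ used in \cite{BHNR}. This is in line with the loss of sparsity reported there for $n=100$: the residual has sparsity $0.01$, whether $S_0$ has sparsity $0.60$ or $0.95$.

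\subsection{Necessity of the assumptions}

In the three examples below, $S_0=0$ and $n\to\infty$.

\emph{Convexity.} Let $r=2$, $\Lambda=I$ and $k=1$. The residual of $L^{(1)}$ has entries $x_{i,2}x_{j,2}$, and a proportion $O(t\log(1/t))$ of them are below a small threshold $t$ in absolute value. The rank-one matrix with entries $|x_i||x_j|$ leaves the residual $|x_i||x_j|(\cos\theta_{i,j}-1)$, with $\theta_{i,j}$ a uniform angle. The proportion is now at least $c\sqrt t$. So the dominant factor does not minimize the number of entries above a threshold.

\emph{The law of the loadings.} Let $r=2$, $\Lambda=I$, $k=1$ and $\mu=|\cdot|$. Let $x_i=\pm2e_1$ with probability $1/4$ and $x_i=\pm e_2$ otherwise. Then $L_0$ has two diagonal blocks, with eigenvalues close to $n$ and $3n/4$. The leading component is the first block and has loss $9/16$. The second block has loss $1/4$. So incoherence alone does not suffice.

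\emph{The rank.} Let $r=n$, $\lambda_l=n^{-1/2}$, $\mu=|\cdot|$ and $k/n\to1-\eta\in(0,1)$. We give losses in units of $\sqrt{2/\pi}$. The loss of $L^{(k)}$ tends to $\eta^{1/2}$. Let $P$ project onto the span of $x_1,\dots,x_k$. The residual of $n^{-1/2}XPX^T$ vanishes unless $i,j>k$, so its loss tends to $\eta^{5/2}$, which is smaller for every $\eta$. The residual of $[L_0]_k$ is orthogonally invariant, and its off-diagonal entries are asymptotically normal. The Marchenko--Pastur density behaves like $1/(\pi\sqrt x)$ at zero, so their limiting variance is asymptotic to $\pi^4\eta^5/80$ as $\eta\to0$. Since $\pi^4>80$, the matrix $[L_0]_k$ is also beaten when $\eta$ is small.

\section{Proof of optimality and consistency}\label{sec:proof}

We first prove Theorem~\ref{thm:waist}. Lemma~\ref{lem:tree} provides a random walk that ends in the zero set of $G$ with probability one. Lemmas~\ref{lem:radial} and~\ref{lem:compare} compare two heat flows along this walk. Lemma~\ref{lem:min} turns the theorem into a lower bound for a minimum over $k$ coefficients, and Lemma~\ref{lem:pop} solves the decomposition problem for $n=\infty$. The last two subsections pass to finite $n$.

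Several ideas are borrowed. Lemma~\ref{lem:tree} adapts the binary-tree Borsuk--Ulam argument of \cite{Gromov,Memarian}, in the odd form of \cite{AK}, from convex partitions to random walks. Martingales steered into a given set appear in \cite{ST,Klartag18}. Applying a maximum principle to $\Phi^{-1}$ of a heat flow is Borell's method \cite{Borell}. The oddness of best approximations is a classical tool for Kolmogorov widths \cite{Pinkus}.

Throughout, we split $a\sim N(0,\Lambda^2)$ as
\begin{equation}\label{eq:split}
a=a'+b,\qquad a'\sim N(0,\Lambda'^2),\quad \Lambda':=\diag\big(\min\{\lambda_l,\lambda_{k+1}\}\big),
\end{equation}
where $b\in\R^k$ is independent of $a'$ and centered Gaussian with variances $\lambda_l^2-\lambda_{k+1}^2$. Note that $a'_{>k}=a_{>k}$.

\subsection{The Gaussian inequality}

Fix integers $d_1,\dots,d_P\in\{1,\dots,r-k\}$ with sum $I$. A \emph{path} is a list $(v_0,v_1,\dots,v_I)$ of unit vectors with the following properties. We have $v_0\in\R^{k+1}$. The other vectors form $P$ consecutive \emph{rounds} of lengths $d_1,\dots,d_P$. The $l$-th vector of a round lies in $\R^{k+l}$ and is orthogonal to the earlier vectors of that round. Given its predecessors, each vector thus ranges over a sphere of dimension $k$.

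A \emph{tree} consists of a vector $v_0$ and of vectors $v(\omega)$, indexed by the sign sequences $\omega$ of length less than $I$, such that
\[
\pi_\epsilon:=\big(v_0,\ \epsilon_1v(\emptyset),\ \epsilon_2v(\epsilon_1),\ \dots,\ \epsilon_Iv(\epsilon_1,\dots,\epsilon_{I-1})\big)
\]
is a path for every $\epsilon\in\{\pm1\}^I$.

\begin{lem}\label{lem:tree}
Let $f$ be a continuous map from paths to $\R^k$ with $f(-\pi)=-f(\pi)$. Then there is a tree with $f(\pi_\epsilon)=0$ for all $\epsilon$.
\end{lem}
\begin{proof}
We use the following parity principle; see \cite[Theorem~2.1]{Klartag17}. Let a finite group act smoothly and freely on a closed connected manifold, and linearly on a vector space of the same dimension. Suppose that one smooth equivariant map has $0$ as a regular value and exactly one orbit of zeros. Then every continuous equivariant map has a zero.

The trees form an iterated bundle of $2^I$ spheres of dimension $k$, hence a closed connected manifold of dimension $k2^I$. The automorphism group $\Gamma$ of the rooted binary tree of depth $I$ has order $2^{2^I-1}$, and acts by relabeling the paths $\pi_\epsilon$. This action is free because these paths are distinct. Changing the sign of all vectors commutes with $\Gamma$ and moves $v_0$. So $\Gamma\times\mathbb Z_2$ acts freely. The map sending a tree to $(f(\pi_\epsilon))_\epsilon\in\R^{k2^I}$ is equivariant, for a linear action that does not depend on $f$.

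Consider $f_0(v_0,\dots,v_I):=(\sum_iv_i)_{\le k}$. The function $\epsilon\mapsto f_0(\pi_\epsilon)$ has coefficients $(v_0)_{\le k}$ and $v(\omega)_{\le k}$ in the Haar basis. By induction on the depth, they all vanish exactly when $v_0=\pm e_{k+1}$ and each $v(\omega)$ equals $\pm e_{k+l}$, where $l$ is its position in its round. This gives $2^{2^I}$ zeros, that is, one orbit. The same induction applied to the linearized constraints shows that the differential at these zeros is injective. The parity principle applies.
\end{proof}

Assume $\lambda_r>0$ and put $s_*:=\lambda_{k+1}^2$. For $0\le s\le s_*$, let $g_s$ be a centered Gaussian vector with covariance $\diag(\min\{s,\lambda_l^2\})$, so that $g_{s_*}$ has the law of $a'$. Let
\[
j(s):=\#\{l:\lambda_l^2\ge s\},\qquad d(s):=j(s)-k\ge1 .
\]
At time $s$, only the first $j(s)$ coordinates are still diffusing. Time derivatives are taken from the left.

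\begin{lem}\label{lem:radial}
Let $\psi_0:[0,\infty)\to\R$ be smooth, concave, nondecreasing and eventually constant. Define $\psi(s,\nu)$ by
\[
\Phi(\psi(s,\nu))=\E\,\Phi\Big(\psi_0\big(|\sqrt\nu\,e_{k+1}+(g_s)_{>k}|^2\big)\Big).
\]
Then $\psi$ is bounded, $\psi(s,\cdot)$ is concave and, with primes denoting derivatives in $\nu$,
\begin{equation}\label{eq:psi}
\partial_s\psi=2\nu\psi''+d\psi'-2\nu\psi\psi'^2 .
\end{equation}
\end{lem}
\begin{proof}
The values of $\psi$ lie in the range of $\psi_0$. The expectation is a smooth even function of $\sqrt\nu$, hence a smooth function of $\nu\ge0$. It is smooth in $s$ on the closure of each interval where $j$ is constant. As $\psi_0$ is eventually constant, its $\nu$-derivatives decay faster than any power, uniformly in $s$. The same then holds for $\psi$. Moreover $\psi'\ge0$, because $|\sqrt\nu+\sqrt sZ|$ increases stochastically with $\nu$.

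The coordinates $k+1,\dots,j(s)$ of $g_s$ all have variance $s$. Hence $\Phi(\psi(s,|y|^2))$ solves the heat equation $\partial_s=\frac12\Delta$ in $y\in\R^{d}$. With $\Phi''(x)=-x\Phi'(x)$, this gives \eqref{eq:psi}. Differentiating twice, we find for $p:=\psi''$ that
\[
\partial_sp=2\nu p''+(d+4-4\nu\psi\psi')p'-(8\psi\psi'+10\nu\psi'^2+4\nu\psi p)\,p-4\psi'^3 .
\]
The coefficient of $p$ is bounded in absolute value by some $c$. Suppose that $p$ is positive somewhere. Then $e^{-(c+1)s}p$ attains a positive maximum, at a point with $s>0$. At this point $\partial_sp\ge(c+1)p$. If $\nu>0$, then $p'=0$ and $p''\le0$ there. If $\nu=0$, then $p'\le0$. In both cases the equation gives $\partial_sp\le cp$, a contradiction.
\end{proof}

\begin{lem}\label{lem:compare}
Let $\psi_0$ be as above and let $G:\R^r\to\R^k$ be continuous and odd. Let $w_0:\R^r\to\R$ be smooth, even and convex, with polynomially bounded derivatives and $w_0(z)\to\infty$ as $|z|\to\infty$. If $w_0(z)\ge\psi_0(|z|^2)$ whenever $G(z)=0$, then
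\[
\E\,\Phi(w_0(a'))\ge\E\,\Phi\big(\psi_0(|a_{>k}|^2)\big).
\]
\end{lem}
\begin{proof}
Define $w$ by $\Phi(w(s,z))=\E\,\Phi(w_0(z+g_s))$, and let $\bar w(s,z):=\psi(s,|z|^2)$ and $u:=w-\bar w$. These functions are even in $z$. We must show that $u(s_*,0)\ge0$.

\noindent\textbf{Step 1.} Ehrhard's inequality \cite{Ehrhard} states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets, for any nondegenerate Gaussian measure $\gamma$. Now $\Phi(-w(s,z))=\Pb(w_0(z+g_s)\le Z)$ is the Gaussian measure of a translate of the epigraph of $w_0$. Hence $w(s,\cdot)$ is convex.

\noindent\textbf{Step 2.} Fix a time interval on which $j$ is constant, and restrict all functions and derivatives to $z\in\R^j$. Let $\Pi$ be any orthogonal projection of rank $d=j-k$ in $\R^j$. The heat equation and Step 1 give
\[
\partial_sw=\tfrac12\Delta w-\tfrac12w|\nabla w|^2\ge\tfrac12\tr(\Pi\nabla^2w)-\tfrac12w|\nabla w|^2 .
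\]
We also have $\frac12\tr(\Pi\nabla^2\bar w)=d\psi'+2|\Pi z|^2\psi''\ge d\psi'+2|z|^2\psi''$, because $\psi''\le0$. So \eqref{eq:psi} gives
\[
\partial_s\bar w\le\tfrac12\tr(\Pi\nabla^2\bar w)-\tfrac12\bar w|\nabla\bar w|^2 .
\]
Let $\beta:=-\frac12\bar w\,(\nabla w+\nabla\bar w)$, an odd vector field on $\R^j$. Subtracting, we obtain
\[
\partial_su\ge\tfrac12\tr(\Pi\nabla^2u)+\langle\beta,\nabla u\rangle-\tfrac12|\nabla w|^2u .
\]
The last term is nonnegative where $u<0$. Therefore $N:=\min\{u,0\}^4$ satisfies, for every such $\Pi$,
\begin{equation}\label{eq:sub}
\partial_sN\le\tfrac12\tr(\Pi\nabla^2N)+\langle\beta,\nabla N\rangle .
\end{equation}
The function $N$ is $C^3$ on the closure of the time interval. It has compact support, since $\bar w$ is bounded and $w(s,z)\to\infty$ as $|z|\to\infty$, uniformly in $s$. Multiplying $\beta$ by an even cutoff equal to one on this support, we may assume that $\beta$ is bounded.

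\noindent\textbf{Step 3.} Take a grid $s_*=s_0>\dots>s_P=0$ that contains all jumps of $j$, with steps $h_p:=s_{p-1}-s_p\le h$. Let $d_p:=d(s_{p-1})$. Given a path, let $y_p$ be the sum of the vectors of round $p$, and let $\Pi_p$ be the projection onto their span. Define
\[
z_0:=0,\qquad z_p:=z_{p-1}+h_p\,\beta(s_{p-1},z_{p-1})+\sqrt{h_p}\,y_p .
\]
Since $j$ grows as $s$ decreases, both $z_{p-1}$ and $z_p$ lie in $\R^{j(s_{p-1})}$. The vector $G(z_P)$ is a continuous odd function of the path. By Lemma~\ref{lem:tree}, it vanishes on all paths of some tree. On these paths $N(0,z_P)=0$, by assumption.

Choose $\epsilon$ uniformly at random in this tree. The vectors of a round are orthonormal martingale differences. Given the earlier rounds, $y_p$ therefore has mean zero, and $y_py_p^T$ has the same mean as $\Pi_p$. By Taylor's formula at $(s_{p-1},z_{p-1})$ and \eqref{eq:sub},
\[
\E\big[N(s_p,z_p)-N(s_{p-1},z_{p-1})\big]
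=h_p\,\E\big[-\partial_sN+\langle\beta,\nabla N\rangle+\tfrac12\tr(\Pi_p\nabla^2N)\big]+O(h_p^{3/2})\ge-ch_p^{3/2},
\]
with $c$ independent of the grid and of the tree. Summing over $p$ gives $N(s_*,0)\le cs_*\sqrt h$. Let $h\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:waist}]
By intersecting $K$ with large balls, we may assume that it is compact. We may also assume that it has nonempty interior, so that it is the unit ball of a norm $\|\cdot\|_K$. Replace $G$ by the homogeneous extension of its restriction to $\{|z|=t\}$. Then $G(z)=0$ implies $t\|z\|_K\ge|z|$.

Let $A>0$, and let $w_0$ be the convolution of $At^2(\|\cdot\|_K^2-1)$ with an even mollifier. By Jensen's inequality, mollifying only increases this function. Choose $\psi_0$ as in Lemma~\ref{lem:radial}, with $\psi_0(\nu)\le A(\nu-t^2)$ and equality for $\nu\le t^2+1$. Apply Lemma~\ref{lem:compare}, let the mollifier shrink, and then let $A\to\infty$. This gives $\Pb(a'\notin K)\ge\Pb(|a_{>k}|>t)$.

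Finally, translating a symmetric convex set cannot increase its measure under a centered Gaussian law \cite{Anderson}. Hence $\Pb(a\in K)\le\Pb(a'\in K)$ by \eqref{eq:split}.
\end{proof}

\subsection{The limiting problem}

\begin{lem}\label{lem:min}
Let $k<r$ and $a\sim N(0,\Lambda^2)$. Let $\Psi:\R^r\times\R^k\to[0,\infty)$ be convex with $\Psi(-z,-c)=\Psi(z,c)$. Assume that $\Psi(z,0)\ge f(|z|)$ for a continuous nondecreasing function $f$. Then $\inf_c\Psi(a,c)$ stochastically dominates $f(|a_{>k}|)$.
\end{lem}
\begin{proof}
Stochastic domination passes to limits in law, so we may assume $\lambda_r>0$. For $\eta>0$, the function $c\mapsto\Psi(z,c)+\eta|c|^2$ has a unique minimizer $G_\eta(z)$, which is continuous and odd in $z$. The minimum value $D_\eta(z)$ is even and convex, and $D_\eta(z)\ge f(|z|)$ when $G_\eta(z)=0$.

Let $y\in\R$. For every $t>0$ with $f(t)>y$, Theorem~\ref{thm:waist} applies to $K=\{D_\eta\le y\}$. Taking the infimum over these $t$ gives $\Pb(D_\eta(a)\le y)\le\Pb(f(|a_{>k}|)\le y)$, which is trivial if there is no such $t$. Let $\eta\downarrow0$.
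\end{proof}

\begin{lem}\label{lem:pop}
Let $\lambda\in\ell^2$ be nonnegative and nonincreasing. Let $x,y$ be sequences of independent standard normal variables, and let $F,H$ be integrable random vectors in $\R^k$, with $(x,F)$ independent of $(y,H)$. Put $W:=\sum_l\lambda_lx_ly_l$ and $W_{>k}:=\sum_{l>k}\lambda_lx_ly_l$. Then, for every even convex $\rho:\R\to[0,\infty)$,
\begin{equation}\label{eq:pop}
\E\rho(W-F^TH)\ge\E\rho(W_{>k}).
\end{equation}
Suppose that equality holds for a nonconstant Lipschitz $\rho$.
\begin{enumerate}
\item[(a)] If $\lambda_k>\lambda_{k+1}$, then $F^TH=W-W_{>k}$ almost surely.
\item[(b)] If $\lambda$ has exactly $r<\infty$ nonzero terms and $\rho(t)>\rho(0)$ for $t\ne0$, then $F^TH=x_{\le r}^TAy_{\le r}$ almost surely, for some $A\in\mathcal A_k$.
\end{enumerate}
\end{lem}
\begin{proof}
By monotone convergence, we may assume that $\rho$ is Lipschitz and nonconstant. Then $\rho$ grows linearly, and $\kappa(t):=\E\rho(tZ)$ is strictly increasing for $t\ge0$. For $z\in\ell^2$ let
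\[
\Psi(z,c):=\E\rho(\langle z,y\rangle-c^TH),\qquad D(z):=\min_c\Psi(z,c).
\]
The function $D$ is even, convex and Lipschitz, and $\Psi(z,0)=\kappa(|z|)$. Let $a:=(\lambda_lx_l)_l$. Conditioning on $(x,F)$, and then using Lemma~\ref{lem:min} in $\R^q$ with $q\to\infty$, we get
\begin{equation}\label{eq:chain}
\E\rho(W-F^TH)\ge\E D(a)\ge\E\kappa(|a_{>k}|)=\E\rho(W_{>k}).
\end{equation}
Assume now that equality holds. Let $\mathcal U$ be the space of all $z$ such that $\langle z,y\rangle$ is almost surely a linear combination of $H_1,\dots,H_k$. Clearly $\dim\mathcal U\le k$. We first show that $\dim\mathcal U=k$.

\noindent\textbf{Step 1: case (a).} Use \eqref{eq:split}, and let $\bar D(z):=\E D(a'+z)$ for $z\in\R^k$. This function is even and convex, hence minimal at $0$. The second inequality of \eqref{eq:chain} also holds for $a'$, so $\bar D(0)\ge\E D(a)=\E\bar D(b)$. As $b$ has full support in $\R^k$, the function $\bar D$ is constant. By Jensen's inequality $D\le\bar D$, so $D$ is bounded on $\R^k$. The $L^1$ distance from $\langle z,y\rangle$ to the span of $H$ is then bounded and homogeneous in $z\in\R^k$, hence zero. Thus $\mathcal U=\R^k$.

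\noindent\textbf{Step 2: case (b).} If $k\ge r$, the right side of \eqref{eq:pop} is $\rho(0)$, so $F^TH=W$ and we are done. Let $k<r$, and restrict $D$ and $\mathcal U$ to $\R^r$. By Lemma~\ref{lem:min} and the equality of the means, $D(a)$ and $\kappa(|a_{>k}|)$ have the same law. So the convex set $K_t:=\{D\le\kappa(t)\}$ satisfies
\begin{equation}\label{eq:small}
\Pb(a\in K_t)\ge c_0t^{r-k}\qquad(0<t\le1)
\end{equation}
for some $c_0>0$.

The set $K_t$ contains no centered ball of dimension $k+1$ and radius $t'>t$. Indeed, by the Borsuk--Ulam theorem, the map $G_\eta$ of the previous proof has a zero on the boundary of such a ball. Any limit point $z$ of these zeros as $\eta\downarrow0$ satisfies $D(z)\ge\kappa(t')$.

Now $K_t$ is invariant under translations by $\mathcal U$, and $\bigcap_tK_t=\mathcal U$. Hence the diameter of $K_t\cap\mathcal U^\perp$ tends to zero with $t$. By the previous paragraph, at least $r-k$ semi-axes of its John ellipsoid are at most $t$. If $\dim\mathcal U<k$, there is a further semi-axis, so the volume of $K_t\cap\mathcal U^\perp$ is $o(t^{r-k})$. This contradicts \eqref{eq:small}.

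\noindent\textbf{Step 3.} Since $\dim\mathcal U=k$, we have $F^TH=\langle z,y\rangle$, where $z\in\mathcal U$ is a linear function of $F$. Let $Q$ be the orthogonal projection onto $\mathcal U$. Then
\[
\E\rho(W-F^TH)=\E\kappa(|a-z|)\ge\E\kappa(|(I-Q)a|)\ge\E\kappa(|a_{>k}|).
\]
The last inequality is an identity in case (a). In case (b) it holds because the singular values of $(I-Q)\Lambda$ are termwise at least $\lambda_{k+1},\dots,\lambda_r$. As $\kappa$ is strictly increasing, equality forces $z=Qa$ and the equality of these singular values. The claims follow, with $A=\Lambda Q$ in case (b).
\end{proof}

\subsection{Optimality for finite $n$}

We extend the rows of $X$ by further independent normal coordinates when needed. Let $m\le n/2$, and let $Y$ consist of the first $m$ rows of $X$. For $i>m$, the first $m$ entries of row $i$ of $\Sigma$ form the vector
\[
z_i=Ya_i+\boldsymbol\xi_i,\qquad a_i:=\Lambda x_i,
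\]
where $\boldsymbol\xi_i$ has independent coordinates distributed as $\xi$. Given $Y$, these vectors are independent. We write $Ya+\boldsymbol\xi$ for a generic one. On $\R^m$ we use
\[
\|z\|:=\avg_j|z_j|,\qquad \ell(z):=\avg_j\mu(z_j).
\]
We also put $\rho_\tau(t):=\E\mu(t+\xi+\tau Z)$.

We use the following standard facts; see \cite{LT} for the probabilistic ones.
\begin{itemize}
\item A ball of radius $R$ in a normed space of dimension $d$ has an $\eta R$-net with at most $(3/\eta)^d$ points, for $\eta\le1$. The space has an Auerbach basis: unit vectors $v_l$ with $|c_l|\le\|\sum_{l'}c_{l'}v_{l'}\|$ for all $c$ and $l$.
\item Call $U$ \emph{$\sigma$-subgaussian} if $\E e^{\theta(U-\E U)}\le e^{\sigma^2\theta^2/2}$ for all $\theta$. The maximum of $N$ such centered variables has mean at most $\sigma\sqrt{2\log N}$.
\item Let $\Gamma$ be a fixed matrix, $g$ a standard normal vector, and $|\xi|\le T$. By Gaussian concentration and bounded differences, any function of $Y\Gamma g+\boldsymbol\xi$ that is $1$-Lipschitz for $\|\cdot\|$ is $\sigma_\Gamma$-subgaussian given $Y$, where
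\begin{equation}\label{eq:conc}
\sigma_\Gamma:=\frac{\|Y\Gamma\|_{\op}+T}{\sqrt m},\qquad \E\|Y\Gamma\|_{\op}\le\sqrt m\,\|\Gamma\|_{\op}+\|\Gamma\|_F .
\end{equation}
The last bound is the Chevet--Gordon inequality.
\end{itemize}
Below, $C$ denotes universal constants. The next lemma says that weak factors act like independent Gaussian noise.

\begin{lem}\label{lem:noise}
Let $1\le q\le m$, $|\xi|\le T$, $\tau:=|\lambda_{>q}|$ and $\zeta:=Ya_{>q}+\boldsymbol\xi$. There are functions $\sigma,\Delta$ of $Y$ with
\[
\E\sigma\le\frac{2|\lambda|}{\sqrt q}+\frac T{\sqrt m},\qquad \E\Delta=\E\big||a_{>q}|-\tau\big|\le\frac{2|\lambda|}{\sqrt q},
\]
such that the following holds given $Y$, for every $w\in\R^m$. The variables $\|\zeta\|$ and $\ell(w+\zeta)$ are $\sigma$-subgaussian, and $\bar\ell(w):=\E[\ell(w+\zeta)\mid Y]$ satisfies $|\bar\ell(w)-\avg_j\rho_\tau(w_j)|\le\Delta$.
\end{lem}
\begin{proof}
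The claims on $\sigma$ follow from \eqref{eq:conc} and $\lambda_{q+1}\le|\lambda|/\sqrt q$. Given $Y$, the coordinate $[Ya_{>q}]_j$ is normal with a standard deviation $\tau_j$ that has the law of $|a_{>q}|$. So $\bar\ell(w)=\avg_j\rho_{\tau_j}(w_j)$, and we take $\Delta:=\avg_j|\tau_j-\tau|$. If $\tau>0$, then $|\tau_j-\tau|\le|\tau_j^2-\tau^2|/\tau$, and the variance of $\tau_j^2$ is at most $2\lambda_{q+1}^2\tau^2$. If $\tau=0$, then $\Delta=0$.
\end{proof}

\begin{lem}\label{lem:pca}
We have $|\E\varphi^\circ([L_0]_k)-\E\varphi^\circ(L^{(k)})|\le C|\lambda|(k/n)^{1/8}$.
\end{lem}
\begin{proof}
Let $\alpha$ and $\alpha'$ be the vectors of decreasingly ordered eigenvalues of $L_0-[L_0]_k$ and $L_0-L^{(k)}$. Both matrices are positive semidefinite, and their laws are invariant under orthogonal conjugation. We may therefore represent them in law as $U\diag(\alpha)U^T$ and $U\diag(\alpha')U^T$, with the same independent Haar matrix $U$. As $\rho_0$ is $1$-Lipschitz, the difference to be bounded is at most $\E|\alpha-\alpha'|/\sqrt{n(n-1)}$.

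Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $L_0$. Weyl's inequality gives $0\le\alpha_l\le\alpha'_l$. Positivity gives $\|L_0\|_F^2\ge|\alpha'|^2+\|L^{(k)}\|_F^2$. Hence
\[
|\alpha-\alpha'|^2\le|\alpha'|^2-|\alpha|^2\le\sum_{l\le k}\theta_l^2-\|L^{(k)}\|_F^2 .
\]
We have $\E\|L^{(k)}\|_F^2\ge n^2|\lambda_{\le k}|^2$. By Weyl's inequality again, $\theta_l\le\|X\diag(\lambda_{>l-1})^{1/2}\|_{\op}^2$. The Chevet--Gordon inequality and Gaussian concentration give, for $0<\eta\le1$,
\[
\E\theta_l^2\le\big(\sqrt{n\lambda_l}+C\sqrt{\tr\Lambda}\big)^4\le(1+\eta)n^2\lambda_l^2+C\eta^{-3}(\tr\Lambda)^2 .
\]
Since $(\tr\Lambda)^2\le n|\lambda|^2$, the choice $\eta=(k/n)^{1/4}$ yields $\E|\alpha-\alpha'|^2\le C\eta n^2|\lambda|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Clipping the entries of $S_0$ to $[-T,T]$ changes $\varphi^\circ$ uniformly by at most $\avg_{i\ne j}(|[S_0]_{i,j}|-T)_+$. So we assume $|\xi|\le T$, and after rescaling $|\lambda|+\varepsilon+T=1$. Let $\kappa(t):=\E\rho_0(tZ)$, which is nondecreasing and $1$-Lipschitz on $[0,\infty)$, and let
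\[
\delta:=\Big(\frac{k\log(2k)}n\Big)^{1/8},\qquad \varphi^*:=\E\varphi^\circ(L^{(k)})=\E\kappa(|a_{>k}|)\le1 .
\]
By Lemma~\ref{lem:pca}, it suffices to show that $\E\inf_B\varphi^\circ(B)\ge\varphi^*-C\delta$. We may assume that $\delta$ is below a small universal constant. Then $q:=\lceil k\delta^{-3}\rceil$ and $m:=\lceil k\delta^{-5}\rceil$ satisfy $k<q\le m\le n/2$.

\noindent\textbf{Step 1.} We reduce to a tall block. The value $\varphi^\circ(B)$ is the average, over all sets $J$ of $m$ indices, of the mean loss on the block $J^c\times J$. These blocks of $\Sigma$ have the same law, and every block of $B$ has rank at most $k$. For a subspace $V\subset\R^m$, let $D_V(z):=\min_{v\in V}\ell(z-v)$. Then
\[
\E\inf_B\varphi^\circ(B)\ge\E\inf_{\dim V=k}\ \avg_{i>m}D_V(z_i).
\]
The function $D_V$ is even, convex and $1$-Lipschitz. By \eqref{eq:mu}, any minimizer $v$ satisfies $\|v\|\le2\|z\|+1$.

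\noindent\textbf{Step 2.} We discretize $V$. Replace each vector of an Auerbach basis of $V$ by a nearest point in a fixed $(\delta/k)$-net of the unit ball of $\R^m$. The span $V'$ of these points satisfies $D_{V'}(z)\le D_V(z)+\delta(2\|z\|+1)$. Also $\E\|z_i\|\le1$. At a cost of $3\delta$, we may thus restrict $V$ to a fixed family $\mathcal V$ of subspaces of dimension at most $k$, with $\log|\mathcal V|\le mk\log(3k/\delta)$.

\noindent\textbf{Step 3.} We average over the rows. Split $a_i=a_i'+b_i$ as in \eqref{eq:split}, and condition on $Y$ and all $b_i$. The conditional mean of $D_V(z_i)$ is an even convex function of $b_i$. It is therefore at least
\[
\bar D_V:=\E[D_V(Ya'+\boldsymbol\xi)\mid Y].
\]
The variables $D_V(z_i)$ are conditionally independent and $\sigma_{\Lambda'}$-subgaussian. As $\lambda_{k+1}\le k^{-1/2}$, \eqref{eq:conc} gives $\E\sigma_{\Lambda'}\le Ck^{-1/2}$. Hence
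\[
\E\max_{V\in\mathcal V}\Big(\bar D_V-\avg_{i>m}D_V(z_i)\Big)\le C\sqrt{\frac{m\log(3k/\delta)}n}\le C\delta .
\]
It remains to bound $\bar D_V$ from below, with an error that does not depend on $V$.

\noindent\textbf{Step 4.} We average over the weak factors. Write $Ya'+\boldsymbol\xi=Yu+\zeta$, with $u:=a'_{\le q}$ and $\zeta$ as in Lemma~\ref{lem:noise}. Condition on $Y$ and $u$, and let $R:=2\|Yu\|+2\,\E[\|\zeta\|\mid Y]+1$. The minimizer for $D_V(Yu+\zeta)$ lies within $2(\|\zeta\|-\E[\|\zeta\|\mid Y])_+$ of the ball of radius $R$ in $V$. Using a $\delta R$-net of this ball, we get
\[
\E[D_V(Yu+\zeta)\mid Y,u]\ge\inf_{v\in V}\bar\ell(Yu-v)-\delta R-2\sigma-\sigma\sqrt{2k\log(3/\delta)} .
\]
The three error terms have mean at most $C\delta$, because $\E R\le C$ and $\E\sigma\le C\sqrt{\delta^3/k}$.

\noindent\textbf{Step 5.} We apply the Gaussian inequality. Let $f(t):=\E\rho_\tau(tZ)=\kappa(\sqrt{t^2+\tau^2})$. By symmetrization and contraction, for every $t>0$,
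\[
\E\sup_{z\in\R^q,\,|z|\le t}\Big|\avg_j\rho_\tau([Yz]_j)-f(|z|)\Big|\le Ct\sqrt{q/m}\le Ct\delta .
\]
Summing over $t=1,2,4,\dots$ with weights $4t^{-2}$, and using Lemma~\ref{lem:noise}, we obtain a function $\Delta'\ge0$ of $Y$ with $\E\Delta'\le C\delta$ and
\[
\bar\ell(Yz)+\Delta'(1+|z|^2)\ge f(|z|)\qquad(z\in\R^q).
\]
Let $v_1,\dots,v_k$ span $V$. Given $Y$, Lemma~\ref{lem:min} applies in $\R^q$ to $\Psi(z,c):=\bar\ell(Yz-\sum_lc_lv_l)+\Delta'(1+|z|^2)$. It gives
\[
\E\Big[\inf_{v\in V}\bar\ell(Yu-v)\Bigm|Y\Big]\ge\E f(|u_{>k}|)-2\Delta' .
\]
Finally, $\E f(|u_{>k}|)\ge\varphi^*-\E||a_{>q}|-\tau|\ge\varphi^*-C\delta$. Together with Step 4, this shows that $\E\min_{V\in\mathcal V}\bar D_V\ge\varphi^*-C\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $\mu_t(x):=(|x|-t)_+$, which satisfies \eqref{eq:mu} with $\varepsilon=t$. Let $g(t)\ge0$ be the value of $\varphi^\circ(\hat L)-\inf_B\varphi^\circ(B)$ for this loss. Theorem~\ref{thm:opt} gives $\E g(t)\to0$ for each $t$, and $g$ is $2$-Lipschitz. For $t\ge t_0$, the value $g(t)$ is at most the $\mu_{t_0}$-loss of $\hat L$. The mean of this loss tends to zero as $t_0\to\infty$, uniformly in $n$, because $\E\|L_0-\hat L\|_F^2\le\E\|L_0\|_F^2\le3n^2$. Hence $\E\sup_tg(t)\to0$.

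Every even convex $1$-Lipschitz function is a constant plus a mixture of the $\mu_t$ of total mass at most one. This proves the first limit. The second follows from $\|R\|_{(p)}=\min_{t\ge0}\big(pt+\sum_{i\ne j}\mu_t(R_{i,j})\big)$.
\end{proof}

\subsection{Convergence of the near-minimizers}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Expand the rows of a matrix $B\in\mathcal R_k$ in an Auerbach basis of a $k$-dimensional space containing them. This gives vectors $F_i,H_j\in\R^k$ with
\begin{equation}\label{eq:factor}
B_{i,j}=F_i^TH_j,\qquad \avg_j|H_{j,l}|=1,\qquad |F_{i,l}|\le\avg_j|B_{i,j}| .
\end{equation}
By the Cauchy--Schwarz inequality, $\sum_i|B_{i,i}|^{1/2}\le(k\|B\|_1)^{1/2}$.

\noindent\textbf{Step 1.} We remove the diagonal. Since $\E\tr L_0\le n^{3/2}|\lambda|$, we have $\Sigma_{\max}:=\max_i|\Sigma_{i,i}|=o_{\Pb}(n^2)$. By \eqref{eq:mu}, $\mu(z-t)-\mu(z)\ge|t|-2\sqrt{|zt|}-\varepsilon$. Hence
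\[
\sum_i\big(\mu(\Sigma_{i,i}-B_{i,i})-\mu(\Sigma_{i,i}-L^{(k)}_{i,i})\big)\ge\sum_i|B_{i,i}|-2\sqrt{k\Sigma_{\max}\|B\|_1}-\varepsilon n-\tr L^{(k)},
\]
and \eqref{eq:near} implies
\begin{equation}\label{eq:offdiag}
\varphi^\circ(B)+n^{-2}\sum_i|B_{i,i}|\le\varphi^\circ(L^{(k)})+o_{\Pb}(1)\big(1+n^{-2}\|B\|_1\big).
\end{equation}
The left side is at least $n^{-2}\|B\|_1-\varepsilon-\avg_{i\ne j}|\Sigma_{i,j}|$. By the law of large numbers for U-statistics, there is thus a constant $C_0$ such that, with probability tending to one, both $B$ and $L^{(k)}$ belong to $\mathcal B:=\{B'\in\mathcal R_k:\|B'\|_1\le C_0n^2\}$.

\noindent\textbf{Step 2.} We remove the noise. It suffices to prove the theorem along a subsequence of any given subsequence. So we may assume that $\lambda_l\to\bar\lambda_l$ for each $l$, and that $|\lambda|^2\to|\bar\lambda|^2+\bar\tau^2$ for some $\bar\tau\ge0$. In case (a) we have $\bar\lambda_k>\bar\lambda_{k+1}$, and in case (b) we have $\bar\lambda=\lambda$ and $\bar\tau=0$. Let $q\to\infty$ slowly enough that $q\le n/2$ and $\lambda_{\le q}\to\bar\lambda$ in $\ell^2$. Then $\tau=|\lambda_{>q}|\to\bar\tau$. Put $\rho:=\rho_{\bar\tau}$ and $W_{i,j}:=\sum_l\bar\lambda_lx_{i,l}x_{j,l}$ for $i\ne j$. We claim that
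\begin{equation}\label{eq:ulln}
\E\sup_{B'\in\mathcal B}\Big|\varphi^\circ(B')-\avg_{i\ne j}\rho(W_{i,j}-B'_{i,j})\Big|\to0 .
\end{equation}
Averaging over the blocks $J^c\times J$ as before, it suffices to prove this for the block $i>m\ge j$ with $m=\lfloor n/2\rfloor$. Clipping $\xi$ at $T=n^{1/4}$ costs $o(1)$ in mean. Condition on $Y$ and on the first $q$ columns of $X$. By Lemma~\ref{lem:noise}, the row losses of a fixed $B'$ are independent and $\sigma$-subgaussian. Their means are within $\Delta$ of $\avg_{j\le m}\rho_\tau(L^{(q)}_{i,j}-B'_{i,j})$, and $\E\sigma+\E\Delta\to0$.

For fixed $\eta>0$, \eqref{eq:factor} shows that $\mathcal B$ has an $\eta n^2$-net for $\|\cdot\|_1$ with $e^{O(n)}$ points. The largest deviation of the block loss from its conditional mean on this net has expectation $O(\E\sigma)$. Finally, replacing $\tau$ by $\bar\tau$ and $L^{(q)}$ by $W$ costs at most $|\tau-\bar\tau|+|\lambda_{\le q}-\bar\lambda|$ in mean. As $\eta$ is arbitrary, \eqref{eq:ulln} follows.

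Apply \eqref{eq:ulln} to both sides of \eqref{eq:offdiag}. With $W_{>k}$ defined from $\bar\lambda$ as in Lemma~\ref{lem:pop}, the law of large numbers gives
\begin{equation}\label{eq:limit}
\avg_{i\ne j}\rho(W_{i,j}-B_{i,j})+n^{-2}\sum_i|B_{i,i}|\le\E\rho(W_{>k})+o_{\Pb}(1).
\end{equation}

\noindent\textbf{Step 3.} We pass to the limit. Along a further subsequence, the following hold almost surely:
\begin{itemize}
\item $B\in\mathcal B$ eventually, and the error in \eqref{eq:limit} tends to zero;
\item the empirical law of the $x_i$ converges weakly to the standard Gaussian law on $\R^{\mathbb N}$, and $\avg_ix_{i,l}^2\to1$ for every $l$;
\item $\avg_{i\ne j}(\sum_{l>p}\bar\lambda_lx_{i,l}x_{j,l})^2\to|\bar\lambda_{>p}|^2$ for every $p\ge0$.
\end{itemize}
Fix such an outcome. By \eqref{eq:factor}, the empirical laws of $(x_i,F_i)$ and of $(x_j,H_j)$ are tight. Consider any subsequence along which they converge, and let $(x,F)$ and $(y,H)$ be independent with the limiting laws. The vectors $F$ and $H$ are integrable. By the third property, the empirical law of $(x_i,F_i,x_j,H_j,W_{i,j})$ over $i\ne j$ converges to the law of $(x,F,y,H,W)$.

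Fatou's lemma and \eqref{eq:pop} give
\[
\liminf\avg_{i\ne j}\rho(W_{i,j}-B_{i,j})\ge\E\rho(W-F^TH)\ge\E\rho(W_{>k}).
\]
Comparing with \eqref{eq:limit}, we draw three conclusions. First, $\sum_i|B_{i,i}|=o(n^2)$. Second, the means of $\rho(W_{i,j}-B_{i,j})$ converge to the mean of their limit. These values are therefore uniformly integrable, and so are the off-diagonal entries of $B$. Third, equality holds in \eqref{eq:pop}.

In case (b), convexity and the symmetry of $\xi$ give $\rho(t)-\rho(0)\ge\Pb(\xi=0)\mu(t)>0$ for $t\ne0$. So Lemma~\ref{lem:pop} identifies $F^TH$ in both cases. The empirical law of the off-diagonal entries of $B-L^{(k)}$ in case (a), and of $B-XAX^T$ for some $A\in\mathcal A_k$ in case (b), converges to the point mass at zero. Uniform integrability and the bound on the diagonal turn this into convergence for $n^{-2}\|\cdot\|_1$. As the last subsequence was arbitrary, the theorem follows.
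\end{proof}

\end{document}
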